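# Bayesian Optimization with Multi-Start Acquisition: What Does Local Search Add to a Random Grid?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization (BO), the acquisition function is usually maximized by drawing $m$ random points and running a local optimizer from each. Regret bounds are known for the random points alone, whereas guarantees for the local search depend on unknown volumes of basins of attraction. We determine what local search adds in the worst case. For a smooth function with an interior maximizer, the best of $m$ random points has error $m^{-2/d}$. We prove that any ascent method satisfying a standard sufficient-increase condition reduces the error to $m^{-4/d}$, with no assumption on basins, Hessians or the number of local maxima. In every dimension $d\ge2$, this exponent is sharp for gradient ascent, even on quartic polynomials. For Thompson sampling with the squared-exponential kernel and $t$ starts in round $t$, the solver's contribution to the regret falls from the known $\tilde{\mathcal O}(T^{(d-1)/d})$ to $\tilde{\mathcal O}(T^{(d-4)/d})$. The upper confidence bound behaves differently: we construct posteriors on which local search does not improve the rate of the grid.

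## 1 Introduction

BO maximizes an expensive function $f$ on a $d$-dimensional box by fitting a Gaussian process (GP) and querying a maximizer of an acquisition function. Two standard choices are the upper confidence bound (GP-UCB) [17] and a posterior sample path (Thompson sampling, GP-TS) [6]. Both are nonconcave, so in practice they are maximized only approximately.

### 1.1 Multi-Start Acquisition Maximization

Kim, Liu and Chen [11] studied the cost of this approximation. They showed that taking the best of $t$ uniform points in round $t$ adds $\tilde{\mathcal O}(T^{(d-1)/d})$ to the cumulative regret. In their GP-UCB experiments, this random grid was competitive with quasi-Newton and conjugate gradient solvers, for which they give no rate. This leads to a question:

> In the worst case, how many grid points is one local search worth?

One might expect the answer to be a constant, since the basin of a global maximizer can be arbitrarily small. However, smoothness forces the local maxima surrounding a small basin to be almost as high as the global one. We quantify this trade-off and find that $m$ starts are worth $m^2$ grid points. The UCB is not uniformly smooth, and for it the gain disappears.

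| Acquisition function | Random grid | Multi-start gradient ascent |
|---|---|---|
| Posterior sample path | $m^{-2/d}$ | $m^{-4/d}$ (Theorems 3 and 8) |
| Upper confidence bound | $m^{-2/d}$ | $m^{-2/d}$ (Theorem 10) |

*Table 1: Worst-case inaccuracy with $m$ random points, up to logarithms, for the squared-exponential kernel, $d\ge2$ and an interior maximizer. Each entry is both an upper and a lower bound.*

### 1.2 Related Works

**Inexact acquisition maximization.** The closest works are [11] and Kim and Choi [12]. The latter bounds the error of a multi-start solver in terms of $(1-p)^m$, where $p$ is the unknown probability that one run reaches the global maximizer. Wang et al. [19] analyze noiseless GP-TS with an assumed optimization tolerance. Wycoff [21] separates TS from UCB by computational hardness for a spherical-linear surrogate. Our separation concerns rates in fixed dimension.

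**Random search and multi-start.** The rate $m^{-2/d}$ of random search is classical [22] and also appears in recent work on restarted sampling [13]. Analyses of multi-start typically take the basin volume as a parameter [8, Section 8.1]. Purpose-built interpolation methods attain $m^{-s/d}$ for every smoothness $s$ [15]. Our subject is the ordinary multi-start solver.

**Convergence of descent methods.** Our condition on the solver, and the method of bounding path length through a Łojasiewicz inequality, come from Absil, Mahony and Andrews [2]. Their constants depend on the individual function, whereas we need uniformity over a smoothness class. We obtain it by using nonnegativity to control odd Taylor terms, an idea familiar from Fefferman and Phong [9]. We also use the standard analysis of gradient descent under star-convexity [10, 14].

### 1.3 Our Contributions

- We prove the rate $m^{-4/d}$ for a broad class of local solvers. To our knowledge, it is the first worst-case guarantee for multi-start that improves on random search under smoothness alone.
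- We derive a GP-TS regret bound that holds for every objective in the RKHS ball.
- We show that the exponent cannot exceed $4/d$ for gradient ascent, however smooth the function is.
- We show that for the UCB, random grid search is already as accurate in the worst case as multi-start gradient ascent.

## 2 Preliminaries

### 2.1 Problem Setup and Notations

Let $\mathcal X=[-b,b]^d$. The objective lies in the reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, with $\|f\|_{\mathcal H_k}\le B$, maximizer $x^*$ and maximum $f^*$. Round $t$ reveals $f(x_t)+\epsilon_t$, where the noise is conditionally $R$-sub-Gaussian. The regret is $R_T=\sum_{t\le T}(f^*-f(x_t))$.

We write $\mu_t,\sigma_t$ for the posterior mean and standard deviation with regularizer $\tau>0$. The maximum information gain is $\gamma_T=\max\frac12\log\det(I+K_T/\tau)$, taken over kernel matrices of $T$ points.

**Assumption 1.** The kernel satisfies $k(x,x)=1$ and is either squared-exponential (SE) or Matérn with $\nu>2$. We fix $s\in(2,4]$, with $s<\nu$ in the Matérn case.

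Let $\|\alpha\|_s$ be the smallest common bound on the operator norms of the derivatives of $\alpha$ of orders $0,\dots,\lceil s\rceil-1$ and on the Hölder constant, with exponent $s+1-\lceil s\rceil$, of the last of them. We write $\mathbb B(u,r)$ for a closed Euclidean ball. A point is *$\rho$-interior* if its distance from $\partial\mathcal X$ is at least $\rho$. The notation $\tilde{\mathcal O}$ hides logarithms of $T$ and $1/\delta$.

### 2.2 The Multi-Start Solver

Given $\alpha$, the solver draws $m$ independent uniform points from $\mathcal X$, runs a local method from each, and returns the endpoint $\hat x$ with the largest value of $\alpha$.

**Assumption 2.** Each run is a finite sequence $z_0,\dots,z_N\in\mathcal X$ along which $\alpha$ is nondecreasing. There are $\kappa\in(0,1]$ and $\theta\ge0$ such that, whenever $z_i$ is $\rho/2$-interior,
$$
\alpha(z_{i+1})-\alpha(z_i)\ge\kappa\,|\nabla\alpha(z_i)|\,|z_{i+1}-z_i|\quad\text{if }i<N,
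\qquad
|\nabla\alpha(z_i)|\le\theta\quad\text{if }i=N.
$$

The first inequality holds for any Armijo line search whose directions make an angle with the gradient that is bounded away from $90^\circ$. This includes gradient ascent, quasi-Newton methods with bounded condition numbers, and conjugate gradient methods with an angle safeguard. The second inequality is the usual stopping rule.

## 3 Regret bounds under multi-start acquisition maximization

### 3.1 Inaccuracy of a Single Solve

We measure inaccuracy additively, so that it does not change when a constant is added to $\alpha$. All proofs are in the appendix.

**Theorem 3.** *Let $\|\alpha\|_s\le L$, let $x^\circ$ be any $\rho$-interior point, and put $\Delta=(\alpha(x^\circ)-\alpha(\hat x))_+$.*

*(a) Under Assumption 2,*
$$\mathbb E\Delta\le C\big(Lm^{-s/d}+\theta m^{-1/d}\big).$$

*(b) If instead each run consists of $N$ projected gradient steps of size $h\le\min(1,\rho/2)/L$, then*
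$$\mathbb E\Delta\le C\big(Lm^{-s/d}+m^{-2/d}/(hN)\big).$$

*The constant $C$ depends only on $d,s,b,\rho$ and, in (a), on $\kappa$.*

The exponent four comes from an identity satisfied by every cubic polynomial $p$:
$$
p'(1)=p(1)-\tfrac43p(0)+\tfrac14p(-1)+\tfrac1{12}p(3).\tag{1}
$$
Apply it to the optimality gap along a line through a maximizer. Then $p(0)=0$ and the last two terms are nonnegative, so $p'(1)\ge p(1)$. Hence within distance $r$ of an interior maximizer, every smooth function is star-concave up to an error $\mathcal O(r^4)$. The main work is to show that a general solver, whose distance to the maximizer need not decrease, stays in such a neighborhood.

**Remark 4.** For $s=4$, the tolerance $\theta=Lm^{-3/d}$ suffices in (a), and $N\asymp m^{2/d}$ steps of size $h\asymp1/L$ suffice in (b). A total budget of $n$ evaluations thus gives error $n^{-4/(d+2)}$, which beats the grid at equal cost for $d\ge3$. The constant obtained in (a) is exponential in $d$.

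### 3.2 Regret Bounds

Set
$$
\beta_t=B+R\sqrt{2(\gamma_{t-1}+\log(2/\delta))/\tau},\qquad c_t=\sqrt{2(d+1)\log(2t)},\qquad U_t=\mu_{t-1}+\beta_tc_t\sigma_{t-1}.
$$
Round $t$ of **multi-start GP-TS** has three steps.

1. Draw $f_t=\mu_{t-1}+\beta_tZ_t$, where $Z_t$ is a centered GP with the posterior covariance.
2. Apply the solver to $f_t$ with $m_t$ fresh starts and tolerance $\theta_t\le\beta_tm_t^{-(s-1)/d}$, obtaining $\hat x_t$.
3. Query $x_t=\hat x_t$, or any other point with $U_t(x_t)\ge U_t(\hat x_t)$.

The *folded* version uses the classical sine substitution for box constraints [4]. It applies the solver to $v\mapsto f_t(b\sin v_1,\dots,b\sin v_d)$ on $[-\pi,\pi]^d$, with $\rho=\pi/2$, and maps the result back to $\mathcal X$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, and that either $x^*$ is $\rho$-interior or the folded version is used. With probability at least $1-\delta$,*
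$$
R_T=\tilde{\mathcal O}\Big(\beta_T\sqrt{(1+\tau)T\gamma_T}\Big)+\mathcal O\Big(\beta_T\sum_{t=1}^Tm_t^{-s/d}\Big),
$$
*with constants independent of $f$ and $\tau$. In particular, for the SE kernel, fixed $\tau$ and $m_t=t$,*
$$R_T=\tilde{\mathcal O}\big(\sqrt T+T^{(d-4)/d}\big).$$

**Remark 6.** With linearly many random points, this gives $\tilde{\mathcal O}(\sqrt T)$ regret for $d\le8$, whereas the bound of [11] does so for $d\le2$. The step from $1/d$ to $2/d$ is elementary and comes from removing boundary effects. The step from $2/d$ to $4/d$ is due to local search. For Matérn kernels, the choice $\tau=T^{d/(2\nu+2d)}$ of [20] makes $\beta_T$ polylogarithmic and gives $\tilde{\mathcal O}(T^{(\nu+2d)/(2\nu+2d)}+T^{(d-s)/d})$.

**Remark 7.** Step 3 also covers a version of GP-UCB: maximize $U_t$ by any monotone local method, with $\hat x_t$ among the starts.

## 4 Limits of local search

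Theorem 3 gains nothing from smoothness beyond order four. The next result shows that this is unavoidable.

**Theorem 8.** *Let $d\ge2$, suppose Assumption 1 holds, and fix $B,\bar h>0$. For all large $m$ there is an $f$ with $\|f\|_{\mathcal H_k}\le B$, whose maximizers are $b/2$-interior, with the following property. Let $\alpha\in C^1$ satisfy $\sup|\nabla\alpha-\nabla f|\le m^{-3}$. Run projected gradient ascent on $\alpha$ from $m$ uniform starts, with arbitrary step sizes in $(0,\bar h]$ and arbitrarily many steps. Then, with probability at least $1/2$,*
$$
\min\{\max\alpha-\alpha(\hat x),\ f^*-f(\hat x)\}\ge m^{-4/d}(\log m)^{-C},
$$
*where $C$ does not depend on $m$.*

**Remark 9.** With exact observations and a sufficiently rich initial design, a Thompson path is such an $\alpha$ with high probability. Indeed, $\mu\to f$ in $\mathcal H_k$, and the centered path tends to zero pointwise while its expected $\|\cdot\|_s$ norm stays bounded.

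For Matérn kernels, the usual bump of width $r\asymp m^{-1/d}$ and height $r^\nu$ [5] also gives the lower bound $m^{-\nu/d}$, since the gradient vanishes outside the bump. The exact exponent is therefore $\min(\nu,4)/d$.

We now turn to the UCB $\alpha=\mu+\beta\sigma$. It is a pointwise maximum of functions of RKHS norm at most $\|\mu\|_{\mathcal H_k}+\beta$. The function that is active at an interior maximizer $x^\circ$ has zero gradient there. Hence $\alpha(x)\ge\alpha(x^\circ)-C|x-x^\circ|^2$, and the grid attains $m^{-2/d}$. Local search cannot improve on this.

**Theorem 10.** *Let $d\ge2$, let $k$ be SE, and fix $B,\beta,\tau,\bar h>0$. There is $c>0$ such that, for all large $m$, some $f$ with $\|f\|_{\mathcal H_k}\le B$ and finitely many exact observations of $f$ produce a UCB $\alpha=\mu+\beta\sigma$ with the following properties. Its maximizers are $b/2$-interior. Every multi-start solver whose runs are monotone and satisfy $|z_{i+1}-z_i|\le\bar h|\nabla\alpha(z_i)|$ has*
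$$\max\alpha-\alpha(\hat x)\ge c\,m^{-2/d}$$
*with probability at least $1/2$.*

**Remark 11.** Theorem 10 includes $\beta=B$, the value prescribed in [6, 11] for exact observations. Both lower bounds concern a single acquisition problem. We do not claim that BO started without data generates these instances, and solvers that take long jumps are not covered.

## 5 Conclusion

On smooth acquisition functions, local search makes $m$ random points as accurate as $m^2$, and gradient ascent can guarantee no more. GP-TS inherits this gain in its regret bound. The UCB does not gain in the worst case, which is consistent with the competitive performance of random grids reported in [11]. It remains open whether line searches with long steps can pass the exponent $4/d$.

## A Proofs of the Theoretical Statements

### A.1 Key Lemmas

In this subsection, $\varepsilon>0$, the function $g$ is $C^1$ on a set containing $\mathbb B(0,1)$, and $P$ is a polynomial of degree at most three. We assume that, on $\mathbb B(0,1)$,
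$$
0\le g\le P\le g+\varepsilon,\qquad|\nabla g-\nabla P|\le\varepsilon,\qquad P(0)\le\varepsilon.\tag{2}
$$

**Lemma 12.** *There is a positive definite quadratic form $Q$ such that, for $|y|,|v|\le1/5$,*
$$Q(y)\le5g(y)+9\varepsilon,\tag{3}$$
$$\langle\nabla g(y),y-v\rangle\ge g(y)-3Q(v)-5\varepsilon.\tag{4}$$

*Proof.* Let $q$ be the homogeneous quadratic part of $P$. For a unit vector $e$, the inequality $P(e)+P(-e)\ge0$ gives $q(e)\ge-\varepsilon$. Hence $Q(y)=q(y)+2\varepsilon|y|^2$ is positive definite.

Fix $|y|\le1/2$ and let $\phi(t)$ be the odd part of $t\mapsto P(ty)$. Nonnegativity gives $|\phi(t)|\le P(0)+t^2q(y)$ for $|t|\le2$. Every odd cubic satisfies $\phi(1)=\frac85\phi(\frac12)+\frac1{10}\phi(2)$, so
$$|\phi(1)|\le\tfrac{17}{10}P(0)+\tfrac45q(y).$$
Since $P(y)=P(0)+q(y)+\phi(1)$, we obtain
$$Q(y)\le5P(y)+4\varepsilon,\qquad P(y)\le2Q(y)+3\varepsilon.\tag{5}$$
The first inequality gives (3).

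Identity (1) is verified on $1,t,t^2,t^3$. Apply it to $p(t)=P(v+t(y-v))$. The points $2v-y$ and $3y-2v$ lie in the unit ball, so $\langle\nabla P(y),y-v\rangle\ge P(y)-\frac43P(v)$. Now (4) follows from (2) and (5). ∎

**Lemma 13.** *Let $g_i=g(y_i)$, $0\le i\le N$, be nonincreasing. Suppose $g_i-g_{i+1}\ge\kappa|\nabla g(y_i)||y_{i+1}-y_i|$ whenever $i<N$ and $|y_i|\le1$. If $|y_0|\le(\kappa/36)^d/5$ and $g_N>20\varepsilon$, then $|y_i|\le1/5$ for all $i$.*

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $Q$, and put $\lambda_{d+1}=0$. For $0\le j\le d$, define
$$r_j=\tfrac15(\kappa/36)^{d-j},\qquad\ell_j=12\lambda_{j+1}r_j^2.$$

Let $j\ge1$, and suppose that $|y_i|\le r_j$ and $g_i>\ell_j$. Let $v$ be the projection of $y_i$ onto the eigenvectors with indices greater than $j$. Then $3Q(v)\le g_i/4$ and $5\varepsilon\le g_i/4$, so (4) gives $|\nabla g(y_i)||y_i-v|\ge g_i/2$. By (3), $\lambda_j|y_i-v|^2\le Q(y_i)\le6g_i$. Therefore $|\nabla g(y_i)|\ge\frac15\sqrt{\lambda_jg_i}$, and for $i<N$,
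$$
|y_{i+1}-y_i|\le\frac{5(g_i-g_{i+1})}{\kappa\sqrt{\lambda_jg_i}}\le\frac{10}{\kappa\sqrt{\lambda_j}}\big(\sqrt{g_i}-\sqrt{g_{i+1}}\big).\tag{6}
$$

We show by induction on $j$ that one of the following holds:

- all iterates lie in $\mathbb B(0,r_j)$; or
- there is an index $i_j$ with $y_0,\dots,y_{i_j}\in\mathbb B(0,r_j)$ and $g_{i_j}\le\ell_j$.

For $j=0$, (5) gives $g_0\le2\lambda_1r_0^2+3\varepsilon$. Since $g_0>20\varepsilon$, we get $g_0\le\ell_0$, and we take $i_0=0$.

The first alternative passes from $j-1$ to $j$. In the second, let $i_j$ be the first index $i\ge i_{j-1}$ with $g_i\le\ell_j$, or $N$ if there is none. Apply (6) successively from $i_{j-1}$ and telescope. For $i_{j-1}\le i\le i_j$, this gives
$$
|y_i|\le r_{j-1}+\frac{10}{\kappa}\sqrt{\ell_{j-1}/\lambda_j}\le(1+35/\kappa)\,r_{j-1}\le r_j,
$$
where each bound justifies the next use of (6). This completes the induction. Since $\ell_d=0$, the first alternative holds for $j=d$. ∎

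### A.2 Inaccuracy of Multi-Start (Theorem 3)

Fix a small $r>0$ and put $\omega=Lr^s$. Define $e(u)=\max_{\mathbb B(u,r)}\alpha-\alpha(u)$. We first find a center $u$ with
$$20e(u)\le\alpha(u)-\alpha(x^\circ)+\omega.\tag{7}$$
Start at $u=x^\circ$. While (7) fails, move $u$ to a maximizer of $\alpha$ on $\mathbb B(u,r)$. The right side of (7) starts at $\omega$, grows by a factor of at least $21/20$ per move, and never exceeds $2L+\omega$. So there are $\mathcal O(\log(1/r))$ moves, each of length at most $r$. For $r\le r_*(\rho,s)$, all balls involved therefore consist of $\rho/2$-interior points.

Put $g(y)=\alpha(u)+e(u)-\alpha(u+ry)$. Let $P$ be $\omega$ plus the Taylor polynomial of $g$ at $0$ of degree $\lceil s\rceil-1$. Then (2) holds with $\varepsilon=e(u)+2\omega$.

*(a)* Consider a run started within distance $(\kappa/36)^dr/5$ of $u$, and put $y_i=(z_i-u)/r$. By Lemma 13, either $g(y_N)\le20\varepsilon$ or $|y_N|\le1/5$. In the second case the stopping rule applies, and (4) with $v=0$ gives $g(y_N)\le5\varepsilon+r\theta$. In both cases, (7) yields
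$$\alpha(z_N)\ge\alpha(x^\circ)-41Lr^s-\theta r.$$
All $m$ starts miss this ball with probability at most $\exp(-cmr^d)$. For $r>r_*$, we have $\Delta\le2L\le2L(r/r_*)^s$. Thus
$$\mathbb P(\Delta>CLr^s+\theta r)\le\exp(-cmr^d)\quad\text{for all }r>0.$$
Integrating this tail proves (a).

*(b)* The runs are monotone because $h\le1/L$. Steps from $\mathbb B(u,r)$ need no projection, and in the variable $y$ they have step size $\tilde h=h/r^2$. The descent lemma gives $\tilde h|\nabla g(y_i)|^2\le2(g_i-g_{i+1})$. Combining it with (4), for $|y_i|\le1/5$,
$$|y_{i+1}|^2\le|y_i|^2-2\tilde h\,(g_{i+1}-5\varepsilon).$$
If $|y_0|\le1/5$ and $g_N>5\varepsilon$, the norms decrease, and summation gives $g_N\le5\varepsilon+r^2/(hN)$. Conclude as in (a), with $r^2/(hN)$ in place of $\theta r$. ∎

### A.3 Multi-Start GP-TS (Theorem 5)

Write $k_x=k(x,\cdot)$, $V_t=\tau I+\sum_{i\le t}k_{x_i}\otimes k_{x_i}$, $\Sigma_t=\tau V_t^{-1}\preceq I$ and $S_t=\sum_{i\le t}\epsilon_ik_{x_i}$. Then
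$$\sigma_t(x)=\|\Sigma_t^{1/2}k_x\|,\qquad\mu_t-f=V_t^{-1}(S_t-\tau f).\tag{8}$$
We use three known facts.

1. With probability at least $1-\delta/2$, $\|V_t^{-1/2}S_t\|\le R\sqrt{2\gamma_t+2\log(2/\delta)}$ for all $t$ [1, 20].
2. $\sum_{t\le T}\sigma_{t-1}^2(x_t)\le2\gamma_T/\log(1+1/\tau)\le2(1+\tau)\gamma_T$ [17].
3. A prior path $Z$ is Hölder of every order below $\nu$, and smooth for the SE kernel [7]. Hence $\mathbb E\|Z\|_s<\infty$ by Fernique's theorem [16].

Let $E_t$ be the event that $|\mu_{t-1}-f|\le\beta_t\sigma_{t-1}$ everywhere and $\|\mu_{t-1}-f\|_{\mathcal H_k}\le\beta_t$. By (8) and Fact 1, all $E_t$ hold with probability at least $1-\delta/2$. Condition on a history satisfying $E_t$, and write $\mathbb E_t$ for the conditional expectation.

**Solver error.** A prior path is distributed as $Z_t$ plus an independent centered process, so Jensen's inequality gives $\mathbb E_t\|Z_t\|_s\le\mathbb E\|Z\|_s$. By Sobolev embedding, $\|\cdot\|_s\le C\|\cdot\|_{\mathcal H_k}$. Hence $\mathbb E_t\|f_t\|_s\le C\beta_t$. Theorem 3 shows that $\Delta_t=(f_t(x^*)-f_t(\hat x_t))_+$ satisfies
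$$\mathbb E_t\Delta_t\le C\beta_tm_t^{-s/d}.$$
The same holds for the folded version. The substitution increases $\|\cdot\|_s$ by at most a constant factor, and $x^*$ has a preimage in $[-\pi/2,\pi/2]^d$.

**Envelope.** Let $\xi_t=\sup_x(Z_t(x)-c_t\sigma_{t-1}(x))_+$. At each point of a $1/t$-net of size $\mathcal O(t^d)$, the positive part has expectation at most $e^{-c_t^2/2}=(2t)^{-d-1}$. The function $Z_t$ is $\|Z_t\|_s$-Lipschitz, and $\sigma_{t-1}$ is $C$-Lipschitz by (8). Hence $\mathbb E_t\xi_t\le Cc_t/t$.

**One round.** We use the anti-concentration idea of [3, 6] in a form that compares only with $x^*$. Put
$$
D_t=f^*-f(x_t)\ge0,\qquad Y=f_t(x^*)-f^*,\qquad W=2\beta_tc_t\sigma_{t-1}(x_t)+\beta_t\xi_t+\Delta_t\ge0.
$$
Step 3 of the algorithm gives
$$f_t(x^*)\le U_t(x_t)+\beta_t\xi_t+\Delta_t\le f(x_t)+W.$$
Thus $D_t+Y\le W$, and in particular $W\ge Y_+$.

The variable $Y$ is Gaussian with standard deviation $v=\beta_t\sigma_{t-1}(x^*)$ and mean at least $-v$. A standard normal $\zeta$ has $\mathbb E(\zeta-1)_+>1/13$, so $v\le13\,\mathbb E_tW$. Therefore
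$$\mathbb E_tD_t\le\mathbb E_tW+v\le14\,\mathbb E_tW.$$

**Summation.** The variables $\mathbf 1_{E_t}\big(D_t-28\beta_tc_t\sigma_{t-1}(x_t)\big)$ are bounded in modulus by $30\beta_Tc_T$. Their conditional means are at most $C\beta_t(c_t/t+m_t^{-s/d})$. By the Azuma–Hoeffding inequality, with overall probability at least $1-\delta$,
$$
R_T\le28\beta_Tc_T\sum_{t\le T}\sigma_{t-1}(x_t)+C\beta_Tc_T\sqrt{T\log(2/\delta)}+C\beta_T\sum_{t\le T}m_t^{-s/d}.
$$
Fact 2, the Cauchy–Schwarz inequality and $(1+\tau)\gamma_T\ge1/2$ give the general bound. For the SE kernel, take $s=4$ and use $\gamma_T=\mathcal O(\log^{d+1}T)$ [17]. ∎

### A.4 Sharpness of the Exponent (Theorem 8)

The construction squares a harmonic quadratic. Its gradient flow is a time change of a volume-preserving flow, which keeps the basins thin. A small perturbation then hides the optimum in one of them.

Put
$$n=d-1,\qquad r=(m\log^2m)^{-1/d},\qquad D=\sqrt d\,b/r,\qquad\eta=1/\log D.$$
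For $(x,y)\in\mathbb R\times\mathbb R^n$, define
$$
H=x^2-\frac{|y|^2}{n}-1,\qquad W(x)=\frac{x^4}4-\frac{8x^3}3+\frac{15x^2}2,\qquad G=\frac{H^2}4+\eta^2W(x).
$$
Note that $W'(x)=xw(x)$, where $w(x)=(x-3)(x-5)$. Let $p(z)=-ar^4G(z/r)$, where $a=(\log m)^{-C_0}$ and $C_0\ge5$ is a large constant. Then $p$ is a quartic with coefficients $\mathcal O(a)$. All estimates below are for large $m$.

**The objective.** For a Matérn kernel, polynomials on $\mathcal X$ belong to $\mathcal H_k$, and we take $f=p$.

For the SE kernel, rescale so that the length scale is one. In one variable, the functions $t^je^{-t^2/2}/\sqrt{j!}$ form an orthonormal basis [18]. Let $J=\lceil\log m\rceil$ and
$$\chi(t)=e^{-t^2/2}\sum_{j\le J}\frac{t^{2j}}{2^jj!}.$$
For $q\le4$, the squared norm of $t^q\chi(t)$ is $\sum_{j\le J}(2j+q)!/(4^jj!^2)\le(J+1)(2J+4)^4$. Also $\chi(0)=1$ and $|\chi'(t)|\le|t|^{2J+1}/(2^JJ!)$. So $f(z)=p(z)\prod_i\chi(z_i)$ has norm at most $B$ when $C_0$ is large, and $|\nabla f-\nabla p|\le m^{-3}$ on $\mathcal X$.

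**The iteration.** Use the variables $(x,y)=z/r$, which have norm at most $D$. Before projection, a step changes them by
$$
\Delta x=-hx(H+\eta^2w)-h\xi_x,\qquad\Delta y=hyH/n-h\xi_y,\tag{9}
$$
where
$$0<h\le\bar har^2\le\eta^4D^{-2},\qquad|\xi|\le\frac{2m^{-3}}{ar^3}\le\eta^4D^{-n}.$$
The last inequality uses $d\ge2$. Thus the relative change in $x$ is $\mathcal O(\eta^4)$ whenever $|x|\ge D^{-n}$, and likewise for $y$. Projection can only reduce $|\Delta x|$ and $|\Delta y|$.

Define
$$K=x|y|^n,\qquad K_*=4(15n)^{n/2},\qquad\Psi=\log(K/K_*)-\eta\log(1+H^2).$$
We show that the iteration never leaves either of the sets
$$\mathcal S_-=\{x\le-D^{-n}\},\qquad\mathcal S_+=\{K>0,\ \Psi\ge0\}.$$

**Invariance of $\mathcal S_-$.** If $x\le-1/2$, then $x\le-1/4$ after the step. If $-1/2<x\le-D^{-n}$, then $H\le-3/4$, and (9) increases $|x|$.

**Invariance of $\mathcal S_+$.** On this set $K\ge K_*\ge1$, so $x,|y|\ge D^{-n}$. Throughout the box, $\eta\log(1+H^2)\le5$. If $K\ge e^6K_*$, then after the step $K\ge e^5K_*$, and hence $\Psi\ge0$.

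Suppose instead that $K_*\le K\le e^6K_*$. Then $\min(x,|y|)=\mathcal O(1)$ and $\max(x,|y|)\ge1$. Consequently $A=x^2+|y|^2/n^2$ satisfies
$$A\asymp1+|H|,\qquad w=\mathcal O(A),\qquad hA=\mathcal O(\eta^4).$$
No projection occurs: by (9), a coordinate of modulus at least $b/(2r)$ moves toward zero, and every coordinate moves by $\mathcal O(\eta^4D)$. Expanding (9),
$$
\Delta\log K=-h\eta^2w+\mathcal O(h\eta^4A),\qquad\Delta H=-2hHA+\mathcal O(h\eta^2A^2).
$$
Since $|\Delta H|=\mathcal O(hA^2)=\mathcal O(\eta^4A)$, a further expansion gives
$$
\Delta\Psi=h\eta^2\Big[-w+\frac{4A}{\eta}\,\frac{H^2}{1+H^2}+\mathcal O(\eta A)\Big].
$$
In particular $|\Delta\Psi|\le\eta$, so only points with $0\le\Psi\le\eta$ need attention. There are two cases.

- If $|H|\ge\eta^{1/3}$, the middle term is at least $2A\eta^{-1/3}$ and dominates the others.
- If $|H|<\eta^{1/3}$, then $K=K_*(1+\mathcal O(\eta))$. The identity $K=x\big(n(x^2-1-H)\big)^{n/2}$ forces $x=4+o(1)$. Hence $A=\mathcal O(1)$ and $-w=1+o(1)$.

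In both cases $\Delta\Psi>0$, which proves invariance.

**The gap.** We have $W\ge0$ everywhere, $W(1)=61/12$, and $W\ge125/12$ on $(-\infty,-1]\cup[2,\infty)$. Suppose $G\le8\eta^2$. Then $H=o(1)$, $x^2\ge1-o(1)$ and $W(x)\le8$. This forces $0<x<2$ and $|y|^2<4n$, so $K<K_*$.

Thus $G>8\eta^2$ on $\mathcal S_-\cup\mathcal S_+$, whereas $G(1,0)<6\eta^2$. The oscillations of $\alpha-p$ and $f-p$ are $\mathcal O(m^{-3})=o(a\eta^2r^4)$. So both $\alpha$ and $f$ have optimality gap at least $a\eta^2r^4$ on these two sets, and their maximizers lie within $\mathcal O(r)$ of the origin.

**The probability.** The rest of the rescaled box is contained in
$$\{-D^{-n}<x\le0\}\cup\{x>0,\ x|y|^n<e^5K_*\}.$$
Its volume is $\mathcal O\big(1+\int_0^D\min(D^n,1/x)\,dx\big)=\mathcal O(\log D)$. Some start falls there with probability $\mathcal O(mD^{-d}\log D)=\mathcal O(1/\log m)$. ∎

### A.5 Multi-Start GP-UCB (Theorem 10)

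We observe $f$ on a small sphere, so that $\sigma$ nearly has a kink there. We then tune $f$ so that $\mu$ and $\beta\sigma$ almost cancel outside the sphere and add up inside it.

Take the length scale to be one. Write $u=|x|^2\in[0,U]$ with $U=db^2$, and identify members of $\mathcal H_k$ with their entire extensions. Radial members are entire functions of $u$. We choose constants in the order $A,M,\varepsilon$, and then take $m$ large.

**The spheres.** The unit ball of $\mathcal H_k$ is a normal family. By compactness and the identity theorem, there are distinct $u_1,\dots,u_J\in[b^2/2,b^2]$ with the following property. Every $g$ in the unit ball that vanishes on the spheres $\{u=u_j\}$ has $\|\nabla^2g\|\le\varepsilon$ on $\mathcal X$. If $g=\phi(u)$ is radial, then also $|\phi'|,|\phi''|\le\varepsilon$ on $[0,U]$.

Put $u_0=c_0m^{-2/d}$, with $c_0$ so small that, with probability at least $1/2$, every start has $u>8u_0$. Let $\mathcal N$ be the subspace of functions vanishing on all $J+1$ spheres, and let $\Pi$ be the orthogonal projection onto it. We first study
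$$\mu_\infty=f-\Pi f,\qquad\sigma_\infty(x)=\|\Pi k_x\|,\qquad\alpha_\infty=\mu_\infty+\beta\sigma_\infty.$$

**The standard deviation.** Write $\phi[u]=(\phi(u)-\phi(u_0))/(u-u_0)$, extended by continuity. Let $v(u)$ be the supremum of $|\phi[u]|$ over radial $\phi\in\mathcal N$ with $\|\phi\|\le1$. Then $v\le\varepsilon$, and $v$ is $\varepsilon$-Lipschitz. The test function $e^{-u/2}\prod_{j=0}^J(u-u_j)$ shows that $v(0)\ge c_1>0$, uniformly in $m$. We claim that
$$|u-u_0|\,v(u)\le\sigma_\infty(x)\le e^{u/2}|u-u_0|\,v(u).\tag{10}$$

The lower bound is immediate. For the upper bound, take a basis of homogeneous harmonic polynomials $Y_{l,i}$ of degree $l$ such that the functions $e^{-u/2}Y_{l,i}$ are orthonormal. The functions $e^{-u/2}u^jY_{l,i}$ form an orthogonal basis of $\mathcal H_k$ (the Fischer decomposition). Multiplication by $u$ is adjoint to the Laplacian on the polynomial factors, so their squared norms are $\prod_{q=1}^j4q(q+l+d/2-1)$. These are nondecreasing in $l$.

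Thus any $g\in\mathcal N$ can be written as $\sum Y_{l,i}(x)\phi_{l,i}(u)$ with $\sum\|\phi_{l,i}\|^2\le\|g\|^2$. Orthogonality of spherical harmonics gives $\phi_{l,i}\in\mathcal N$. Comparison with the degree-$l$ part of $e^{x\cdot x'}$ gives $\sum_iY_{l,i}(x)^2\le u^l/l!$. The Cauchy–Schwarz inequality now proves (10).

**The objective.** Let $F(u)=e^{-u/2}(1+u/2)$ and
$$f=A\big(F(u)-a\,ue^{-u/2}\big),\qquad|a|\le1.$$
Since $\mathcal N$ is rotation invariant, $\Pi f$ and $\mu_\infty$ are radial. Fix $A>0$ so small that $\|f\|\le B$ and $|\nabla\mu_\infty(x)|\le|x|/(8\bar h)$. This is possible because $\|\mu_\infty\|\le\|f\|=\mathcal O(A)$ and $\nabla\mu_\infty(0)=0$.

Put $\Lambda(u)=\mu_\infty[u]+\beta v(u)$. The value $\Lambda(u_0)=-Aa+\mathcal O(\varepsilon+u_0)$ depends continuously on $a$. For any fixed $M$, we can therefore choose $a=\mathcal O(\varepsilon)$ with $\Lambda(u_0)=Mu_0$.

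As $u_0\to0$, the quotient $(F[u]-F[u_0])/(u-u_0)$ converges uniformly to $(F(u)-1)/u^2$, which is continuous and negative on $[0,U]$. The terms of $\Lambda$ other than $AF[u]$ are $\mathcal O(\varepsilon)$-Lipschitz. Hence, for small $\varepsilon$,
$$\Lambda(u)=Mu_0-\psi(u)(u-u_0),\qquad c_2\le\psi(u)\le C_2,$$
where $c_2,C_2>0$ depend only on $A$ and $U$. Take $M=28C_2$.

The two sides of (10) differ by $\mathcal O(\varepsilon u|u-u_0|)$. So for small $\varepsilon$ and $u\ge u_0$,
$$
(u-u_0)\big[Mu_0-C_2(u-u_0)\big]\le\alpha_\infty(x)-f(u_0)\le(u-u_0)\big[2Mu_0-\tfrac{c_2}2(u-u_0)\big].
$$
It follows that $\alpha_\infty-f(u_0)$ is

- (i) at most $2Mu_0^2$ for $u\in[u_0,2u_0]$;
- (ii) at least $\frac94Mu_0^2$ for $u\in[4u_0,8u_0]$;
- (iii) at most $Cu_0^2$ for all $u\ge u_0$.

At the origin, (10) is an equality, and so
$$\alpha_\infty(0)-f(u_0)=u_0\big(2\beta v(0)-\Lambda(0)\big)\ge\beta c_1u_0.\tag{11}$$

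**Finite data.** Observe $f$ exactly along a sequence that visits each point of a countable dense subset of the spheres infinitely often. The operators $\Sigma_t$ in (8) decrease and equal the identity on $\mathcal N$. They also satisfy $\langle k_x,\Sigma_tk_x\rangle\to0$ at every observed point. Hence $\Sigma_t\to\Pi$ strongly. Therefore $\mu_t\to\mu_\infty$ in $C^1$, and $\sigma_t\to\sigma_\infty$ uniformly by Dini's theorem.

Similarly, uniformly over $x\in\mathcal X$ and unit vectors $e$,
$$
|\partial_e\sigma_t(x)|\le\|\Sigma_t^{1/2}\partial_ek_x\|\longrightarrow\sup_{g\in\mathcal N,\ \|g\|\le1}|\partial_eg(x)|.
$$
By Rolle's theorem, $\partial_eg$ vanishes somewhere between $\pm\sqrt{u_0}\,e$. The limit is therefore at most $2\varepsilon|x|$ when $u\ge u_0$. For small $\varepsilon$ and large $t$, the function $\alpha=\mu_t+\beta\sigma_t$ thus satisfies
$$|\alpha-\alpha_\infty|\le Mu_0^2/10\ \text{ on }\mathcal X,\qquad\bar h|\nabla\alpha(x)|\le|x|/4\ \text{ for }u\ge u_0.$$

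**The runs.** A step from a point with $u\ge u_0$ multiplies $u$ by at least $9/16$. A run from $\{u>8u_0\}$ into $\{u<u_0\}$ would therefore visit the shell in (ii) and later the shell in (i), contradicting monotonicity. So with probability at least $1/2$, every run ends in $\{u\ge u_0\}$. By (iii) and (11), the gap there is at least $\beta c_1u_0/2=cm^{-2/d}$, and all maximizers of $\alpha$ have $u<u_0$. ∎
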